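# Direction Selection in Bivariate Gradient-based DAG Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based methods learn a directed acyclic graph (DAG) by gradually strengthening an acyclicity penalty. For a linear model on two scalar variables, this homotopy is known to reach the direction with the smaller loss, although it never compares the two losses. We ask what it compares instead. For nonlinear and vector-valued bivariate models that are linear in their parameters, we attach an explicit profile to each direction. The global optimum is the direction whose profile has the larger *area*. We prove that the homotopy converges, from any initialization, to the direction whose profile has the higher *peak*, and we find the sharp condition on the schedule. As a result, the homotopy can reverse an equal-variance Gaussian additive noise model in which the loss strongly favors the truth. It can also recover the causal direction when the loss is tied or favors the wrong DAG.

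## 1 Introduction

Since the work of Zheng et al. (2018), structure learning has often been posed as a smooth program

$$\min_\Theta f(\Theta)\quad\text{subject to}\quad h(W(\Theta))=0. \tag{1}$$

Here $f$ is a loss, $W(\Theta)$ records the weight of each edge, and $h\ge 0$ vanishes exactly on DAGs. In practice one takes a sequence $\mu_k\downarrow0$ and applies a local method, with warm starts, to

$$g_{\mu_k}(\Theta):=\mu_k f(\Theta)+h(W(\Theta)). \tag{2}$$

Deng et al. (2023a) gave the first global guarantee for this homotopy. They considered $X_2=aX_1+N_2$, where $X_1$ and $N_2$ have equal variance, and the least squares loss. Although $g_\mu$ has a spurious local minimum for small $\mu$, they showed that a suitable schedule leads gradient flow to the global minimum of (1).

Their proof solves the stationarity equations of that model. It leaves open why a local method should be able to rank two distant DAGs. This matters because much of bivariate causal discovery concerns nonlinear mechanisms or groups of variables, where an edge carries many parameters. We therefore study two questions:

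* (i) *Which quantity does the homotopy compare when it orients an edge?*
* (ii) *When this comparison disagrees with the loss, which of the two is right?*

To answer (i), fit each direction by ridge regression with parameter $s$, and plot $s$ times the squared edge weight against $\log s$. The area under this curve is the variance explained by the edge, so the global optimum compares areas. The homotopy compares maxima. With one parameter per edge, both curves have the same shape and the two comparisons agree. This accounts for the known theorem.

The answer to (ii) is that either can be right. A single steep sigmoid neuron can make the homotopy reverse a model that the loss identifies correctly. For generic linear mechanisms between standardized random vectors with little noise, the homotopy finds the cause whichever direction the loss prefers.

**Remark 1.** With two nodes, (1) can be solved by fitting both DAGs. Our subject is the behavior of (2), since that is the procedure used on large graphs. We do not treat general graphs or networks with trained hidden layers.

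### 1.1 Our Contributions

1. We prove the peak rule for every bivariate least squares model that is linear in its parameters. If the peaks have ratio $r>1$, then $\mu$ may be divided at each stage by any factor below $(\sqrt r+\sqrt{r-1})^4$, and this bound is sharp (Theorem 1).
2. We characterize the edge weights for which the homotopy is always globally optimal. For all other weights we determine its approximation ratio up to an additive constant (Theorem 2).
3. We show that derivative-based edge weights can reverse equal-variance Gaussian additive noise models, by an arbitrarily large margin (Theorem 3).
4. We show that the homotopy identifies the cause in a class of models where the global minimizer does not (Theorem 4).
5. We extend the peak rule to gradient descent (Theorem 5). For block updates we extend it to convex losses, the standard acyclicity functions and cycles of any length (Theorem 6).

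The proof of the peak rule has three steps. First, the two profiles have equal height at every stationary point. Second, the higher profile exceeds the lower peak on an interval of explicit width, which therefore contains no stationary point. Third, an invariant box keeps the flow from crossing this interval.

### 1.2 Related Work

**Guarantees for continuous DAG learning.** The closest work is Deng et al. (2023a), and our invariant box is a higher-dimensional relative of their invariant rectangle. Wei et al. (2020) study local optimality, and Ng et al. (2022) study convergence to a DAG. Deng et al. (2023b) give three-node examples on which NOTEARS fails. More recently, Rey et al. (2026) proved landscape results and local convergence for linear models with nonnegative weights, and Wu et al. (2026) studied support selection near the set of DAGs. We know of no earlier result that determines the limit of (2) for nonlinear or vector-valued models.

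**Nonlinear edge weights.** Zheng et al. (2020) measure an edge by the norm of a partial derivative. Waxman et al. (2024) take this norm under the data distribution, which is the weight used in Theorem 3.

**Bivariate causal discovery.** Comparing the two least squares losses is the method of Blöbaum et al. (2018). Reisach et al. (2021) and Schwabe et al. (2025) document how marginal distributions bias gradient-based methods. The random rotation model in Theorem 4 is due to Janzing et al. (2010), and Zscheischler et al. (2011) analyzed it with free probability. They identify its direction with a purpose-built trace statistic. Our contribution is that (2) identifies it with no such statistic.

**Techniques.** The equal-height condition is that of the mountain climbing problem (Whittaker, 1966). Invariant boxes are standard for competitive systems (Smith, 1995). The change of ridge parameter in Appendix A.5 is an instance of free subordination, familiar from sketched ridge regression (LeJeune et al., 2024).

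## 2 Preliminaries

**The bivariate model.** Let $X_1,X_2$ be centered, square-integrable random vectors, whose law may be an empirical distribution. We predict $X_2$ from a finite-dimensional linear space of centered, square-integrable functions $u(X_1)$. This space carries a Euclidean norm, called the *edge weight*. We write $u_x$ for the function with coordinates $x$ in an orthonormal basis. In the same way, we predict $X_1$ by $v_y(X_2)$. Examples are linear maps with the Frobenius norm, and basis expansions with the norm $(\mathbb E\,u'(X_1)^2)^{1/2}$.

**The loss and the penalty.** For $\Theta=(x,y)$,

$$\begin{aligned}f(x,y)&=\tfrac12\mathbb E\|X_2-u_x(X_1)\|^2+\tfrac12\mathbb E\|X_1-v_y(X_2)\|^2\\&=f(0,0)+\tfrac12x^\top Ax-b^\top x+\tfrac12y^\top Cy-c^\top y,\end{aligned}$$

where $A,C\succ0$. We assume $b,c\ne0$. Every such quadruple $(A,b,C,c)$ occurs. Indeed, take independent $Z_1\sim N(0,A)$ and $Z_2\sim N(0,C)$, and set $X_1=(Z_1,c^\top C^{-1}Z_2)$, $X_2=(Z_2,b^\top A^{-1}Z_1)$, $u_x=(0,x^\top Z_1)$ and $v_y=(0,y^\top Z_2)$.

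The off-diagonal entries of $W$ are $\|x\|$ and $\|y\|$. Like Deng et al. (2023a), we use the acyclicity function of Yu et al. (2019), which gives

$$g_\mu(x,y)=\mu f(x,y)+\tfrac12\|x\|^2\|y\|^2 .$$

The two fitted DAGs are $\Theta_\to=(A^{-1}b,0)$ and $\Theta_\leftarrow=(0,C^{-1}c)$. Their *gains*, or explained variances, are $G_\to=b^\top A^{-1}b$ and $G_\leftarrow=c^\top C^{-1}c$. The one with the larger gain solves (1).

**Profiles and peaks.** Consider the ridge paths $\hat x(s)=(A+sI)^{-1}b$ and $\hat y(t)=(C+tI)^{-1}c$. Define the *profiles* and their *peaks* by

$$p(s)=s\|\hat x(s)\|^2,\quad q(t)=t\|\hat y(t)\|^2,\qquad P_\to=\max_{s>0}p(s),\quad P_\leftarrow=\max_{t>0}q(t).$$

After orthogonal changes of coordinates, $A=\operatorname{diag}(\alpha_i)$ and $C$ are diagonal and $b,c\ge0$. Vector inequalities are entrywise in these coordinates. With $\nu_i=b_i^2/\alpha_i$ and $J(z)=z/(1+z)^2$,

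$$p(s)=\sum_i\nu_iJ(s/\alpha_i),\qquad \int_0^\infty p(s)\,\frac{ds}s=\sum_i\nu_i=G_\to . \tag{3}$$

The same identities hold for $q$.

## 3 The Homotopy and the Direction It Selects

Let

$$\bar\mu=\max\left\{\frac{\|C^{-1}c\|^2}{\lambda_{\min}(A)},\ \frac{\|A^{-1}b\|^2}{\lambda_{\min}(C)}\right\}.$$

> **Algorithm 1: Homotopy with gradient flow**
>
> **Input:** any $\Theta_{-1}$, and a schedule $\mu_k\downarrow0$ with $\mu_0\ge\bar\mu$.
>
> **For** $k=0,1,2,\dots$: let $\Theta_k$ be the limit of $\dot\Theta=-\nabla g_{\mu_k}(\Theta)$ started at $\Theta_{k-1}$.

Each $g_\mu$ is a coercive polynomial, so each flow converges to a stationary point (Łojasiewicz, 1984). Our main result is the following. Part (i) is proved in Section 5 and part (ii) in Appendix A.2.

**Theorem 1 (Peak rule).** *Suppose $r=P_\to/P_\leftarrow>1$, and let $R(r)=(\sqrt r+\sqrt{r-1})^4$.*

*(i) If $\mu_k/\mu_{k+1}<R(r)$ for all $k$, then for any initialization,*

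$$\|\Theta_k-\Theta_\to\|=O(\mu_k).$$

*(ii) For every $r>1$ and $R>R(r)$, there are an instance with peak ratio $r$ and a schedule with $\mu_k/\mu_{k+1}\le R$ for which $\Theta_k\to\Theta_\leftarrow$.*

The symmetric statement holds when $P_\leftarrow>P_\to$. We therefore say that the homotopy *selects* the direction with the higher peak. For example, dividing $\mu$ by ten at each stage is safe once the peak ratio is at least $1.37$.

In the model of Deng et al. (2023a), $A=1$, $C=1+a^2$ and $b=c=a$. Hence $r=1+a^2$, and $\mu_0=1$ is admissible for every $a\neq0$. The next result says how far global optimality extends beyond that model.

**Theorem 2.** *Let $\kappa$ be the larger of the condition numbers of $A$ and $C$.*

*(i) If $\kappa=1$, then $P_\to/P_\leftarrow=G_\to/G_\leftarrow$, so the selected direction is globally optimal. If $\kappa>1$, there are $b,c$ for which it is not.*

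*(ii) The gain of the selected direction is at least $4/(4+\log\kappa)$ times the optimal gain. For every $\kappa>e^4$ there is an instance in which this fraction equals $4/\log\kappa$.*

The condition $\kappa=1$ says that each edge weight is proportional to the standard deviation of the fitted function. Whitening the features enforces it. After whitening, a sufficiently slow homotopy is globally optimal for every distribution with unequal gains, however nonlinear the features are.

Derivative weights behave differently.

**Theorem 3.** *Let $X_2=\phi(X_1)+N$ up to centering, where $X_1,N$ are independent standard Gaussians. In both directions, fit polynomials of degree at most $n$, weighted by the root mean square of their derivative.*

*(i) Fix $M>0$ and $r>1$, and let $\phi(z)=M\sin(e^{Kz})$. For all large $K$, and then all large $n$,*

$$G_\to\ge M^2/5,\qquad G_\leftarrow\le1,\qquad P_\leftarrow>rP_\to .$$

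*(ii) Fix $\gamma>1$, and let $\phi(z)=\gamma\theta\,\mathbf 1\{z>\theta\}$. As $n\to\infty$ and then $\theta\to\infty$,*

$$\frac{G_\to}{G_\leftarrow}\to\gamma^2,\qquad \frac{P_\to}{P_\leftarrow}\to\frac{4\gamma^2}{3\sqrt3}.$$

By (i), for any bound on $\mu_k/\mu_{k+1}$ there is a bounded analytic mechanism that Algorithm 1 reverses from every initialization, under every schedule obeying the bound. The output attains an arbitrarily small fraction of the optimal gain.

By (ii), monotone mechanisms are not safe either. For $1<\gamma<(27/16)^{1/4}$ and large $\theta$ and $n$, the true DAG is the global optimum but the homotopy selects its reverse. For fixed $\theta$ and $n$, the peaks and gains depend continuously on finitely many moments. So the reversal persists when the step is replaced by a steep sigmoid.

The discrepancy can also favor the truth. Let $\Sigma_n$ and $B_n$ be deterministic $n\times n$ matrices, with $\Sigma_n$ symmetric. Assume that the eigenvalues of $\Sigma_n$ and $B_n^\top B_n$ lie in a fixed interval $[c_0,c_1]\subset(0,\infty)$. Assume also that their empirical distributions converge to $\Pi_\Sigma$ and $\Pi_B$, and that $\Pi_B$ is not a point mass. Draw a uniformly random orthogonal matrix $O$ and set

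$$X_2=BX_1+N,\qquad B=B_nO,\qquad \operatorname{Cov}X_1=\Sigma_n,\qquad \operatorname{Cov}N=\Omega,$$

with $N$ independent of $X_1$. Rescale each node by a scalar so that its total variance is $n$. Fit linear maps, weighted by the Frobenius norm.

**Theorem 4.** *There are $\varepsilon_0>0$ and $r_0>1$, independent of $n$, such that the following hold with probability tending to one.*

*(i) For every $\Omega$ with $\|\Omega\|_{\rm op}\le\varepsilon_0$, we have $P_\to\ge r_0P_\leftarrow$. Thus the homotopy selects the causal direction.*

*(ii) If $\Omega=0$, the two DAGs have the same loss. If $\Omega=\varepsilon(BB^\top)^2$ for a sufficiently small fixed $\varepsilon>0$, the unique global minimizer of (1) is $\Theta_\leftarrow$.*

In the last case, replacing the homotopy by an exact solver turns a correct answer into a wrong one. By Theorem 2, whitening does the same. Theorems 3 and 4 are proved in Appendix A.

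## 4 Stationary Points and the Shape of the Profiles

**Lemma 1.** *Let $(x,y)$ be a stationary point of $g_\mu$, and put $s=\|y\|^2/\mu$ and $t=\|x\|^2/\mu$. Then $x=\hat x(s)$, $y=\hat y(t)$ and $p(s)=q(t)$.*

*Proof.* The equation $\nabla g_\mu=0$ reads $(A+sI)x=b$ and $(C+tI)y=c$. Both $p(s)$ and $q(t)$ then equal $\|x\|^2\|y\|^2/\mu$. ∎

So no stationary point has $p(s)>P_\leftarrow$. A profile may have many local maxima, but its highest one is never narrower than $J$.

**Lemma 2.** *Let $s_*$ maximize $p$. Then $s_*\ge\lambda_{\min}(A)$, and $p(zs_*)\ge4J(z)P_\to$ for all $z>0$.*

*Proof.* Put $\vartheta_i=s_*/(\alpha_i+s_*)$ and $w_i=\nu_iJ(s_*/\alpha_i)/P_\to$. The $w_i$ sum to one, and (3) gives

$$\frac{p(zs_*)}{P_\to}=\sum_iw_i\,\frac{z}{(1+(z-1)\vartheta_i)^2}.$$

The derivative at $z=1$ vanishes, so $\sum_iw_i\vartheta_i=1/2$. In particular some $\vartheta_i\ge1/2$, which is the first claim. The summand is convex in $\vartheta_i\in(0,1)$, so Jensen's inequality gives the second. ∎

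**Lemma 3.** *If $A$ has condition number $\kappa_A$, then $4P_\to\le G_\to\le(4+\log\kappa_A)P_\to$. The first inequality is an equality exactly when $b$ is an eigenvector of $A$.*

*Proof.* We have $J\le1/4$, with equality only at $1$. This gives the first inequality and its equality case.

Let $\alpha_-$ and $\alpha_+$ be the extreme eigenvalues of $A$. For $\alpha\in[\alpha_-,\alpha_+]$,

$$\int_{\alpha_-}^{\alpha_+}J(s/\alpha)\frac{ds}{s}=1-\frac{\alpha_-}{\alpha+\alpha_-}-\frac{\alpha}{\alpha+\alpha_+}\ge1-2J(\alpha_-/\alpha)-2J(\alpha_+/\alpha).$$

Take $\alpha=\alpha_i$, multiply by $\nu_i$ and sum. This yields $P_\to\log\kappa_A\ge G_\to-4P_\to$. ∎

**Proof of Theorem 2.** (i) If $\kappa=1$, Lemma 3 shows that each gain is four times the corresponding peak. Otherwise suppose, by symmetry, that $A$ is not scalar. Choose $b$ that is not an eigenvector of $A$, so that $4P_\to<G_\to$. Choose an eigenvector $c$ of $C$, scaled so that $4P_\to<G_\leftarrow<G_\to$. Then $P_\leftarrow=G_\leftarrow/4>P_\to$.

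(ii) If $P_\to>P_\leftarrow$, Lemma 3 gives $G_\leftarrow\le(4+\log\kappa)P_\leftarrow<(4+\log\kappa)G_\to/4$.

For the example, spread a unit mass uniformly in $\log\alpha$ over $[1,\kappa]$. The resulting profile is $(\log\kappa)^{-1}\int_1^\kappa J(s/\alpha)\,d\alpha/\alpha$, whose maximum is strictly below $1/\log\kappa$. Since $J$ is Lipschitz in $\log z$, a fine discretization gives $A,b$ with $G_\to=1$ and $P_\to<1/\log\kappa$. Now take $C=1$ and $c^2=4/\log\kappa$. The backward direction is selected, and its gain is $4/\log\kappa$. ∎

## 5 Convergence Analysis: Flows and Discrete Updates

### 5.1 Continuous time: Gradient flow

Lemma 1 constrains only the endpoint of each flow. The next lemma controls the whole trajectory.

**Lemma 4.** *Let $\mu>0$ and $p(\bar s)\ge P_\leftarrow$. Let $\bar t$ be the smallest $t\ge0$ with $\|\hat y(t)\|^2\le\mu\bar s$. Then the gradient flow of $g_\mu$ never leaves*

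$$\mathcal B=\{(x,y):\ x\ge\hat x(\bar s),\ 0\le y\le\hat y(\bar t)\}.$$

*Proof.* We first check that $\|\hat x(\bar s)\|^2\ge\mu\bar t$. This is trivial if $\bar t=0$. Otherwise $\|\hat y(\bar t)\|^2=\mu\bar s$, and

$$\mu\bar s\bar t=q(\bar t)\le P_\leftarrow\le\bar s\,\|\hat x(\bar s)\|^2 .$$

Hence $\|y\|^2\le\mu\bar s$ and $\|x\|^2\ge\mu\bar t$ throughout $\mathcal B$. On the faces of $\mathcal B$,

$$\begin{aligned}x_i=\hat x_i(\bar s)&\implies\dot x_i=(\mu\bar s-\|y\|^2)x_i\ge0,\\ y_j=\hat y_j(\bar t)&\implies\dot y_j=(\mu\bar t-\|x\|^2)y_j\le0,\\ y_j=0&\implies\dot y_j=\mu c_j\ge0.\end{aligned}$$

A closed convex set is invariant under a locally Lipschitz vector field that lies in its tangent cone at every point (Nagumo, 1942). ∎

**Proof of Theorem 1(i).** Let $\rho=\sqrt{R(r)}$, so that $4J(\rho)=4J(1/\rho)=1/r$. By Lemma 2,

$$p(s)>P_\leftarrow\qquad\text{for }s_*/\rho<s<\rho s_*. \tag{4}$$

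Write $\Theta_k=(\hat x(s_k),\hat y(t_k))$ as in Lemma 1. No $s_k$ lies in the interval (4). We claim that $s_k\le s_*/\rho$ for all $k$.

For $k=0$, we have $s_0\le\|\hat y(0)\|^2/\mu_0\le\lambda_{\min}(A)\le s_*$, and the claim follows.

Suppose the claim holds for $k$. Since $\mu_k/\mu_{k+1}<\rho^2$, the interval (4) contains some $\bar s\ge s_k\mu_k/\mu_{k+1}$. Apply Lemma 4 with this $\bar s$ and $\mu=\mu_{k+1}$. We have $s_k\le\bar s$. We also have $t_k\ge\bar t$, because $\|\hat y(t_k)\|^2=\mu_ks_k\le\mu_{k+1}\bar s$. The ridge paths decrease entrywise, so $\Theta_k\in\mathcal B$.

It follows that $\Theta_{k+1}\in\mathcal B$, and so $s_{k+1}\le\bar s<\rho s_*$. Since $s_{k+1}$ avoids the interval (4), the claim holds for $k+1$.

Now let $m=\|\hat x(s_*)\|^2$. The claim gives $t_k\ge m/\mu_k$, so $\|\hat y(t_k)\|\le\|c\|\mu_k/m$. Hence $s_k=\|\hat y(t_k)\|^2/\mu_k=O(\mu_k)$, and $\hat x(s_k)=A^{-1}b+O(\mu_k)$. ∎

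### 5.2 Discrete time: Gradient steps and block updates

The subproblems need not be solved exactly. One gradient step for each value of $\mu$ suffices.

**Theorem 5.** *Let $r=P_\to/P_\leftarrow>1$ and $m=\|\hat x(s_*)\|^2$. Start at the unconstrained fit $\Theta_0=(\hat x(0),\hat y(0))$ and iterate $\Theta_{k+1}=\Theta_k-\eta\nabla g_{\mu_k}(\Theta_k)$. Suppose that $\mu_k\downarrow0$, $\sum_k\mu_k=\infty$, and*

$$\mu_0\ge\frac{m}{(\sqrt r-1)\lambda_{\min}(C)},\qquad \frac1\eta\ge\mu_0\max\{\|A\|_{\rm op},\|C\|_{\rm op}\}+\|\Theta_0\|^2,\qquad \frac{\mu_{k+1}}{\mu_k}\ge1-\eta m(1-r^{-1/2}).$$

*Then $\Theta_k\to\Theta_\to$.*

*Proof.* We show by induction that $\Theta_k=(x,y)$ satisfies

$$\hat x(s_*)\le x\le\hat x(0),\qquad0\le y\le\hat y(0),\qquad y\le\sqrt r\,\hat y(m/\mu_k).$$

The choice of $\mu_0$ gives this for $k=0$. The updates are

$$x_i^+=(1-\eta\mu_k\alpha_i-\eta\|y\|^2)x_i+\eta\mu_kb_i,\qquad y_j^+=(1-\eta\mu_kC_{jj}-\eta\|x\|^2)y_j+\eta\mu_kc_j.$$

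Their coefficients are nonnegative by the choice of $\eta$. So nonnegativity and the upper bounds $\hat x(0)$ and $\hat y(0)$ persist.

The last inductive bound gives $\|y\|^2\le rP_\leftarrow\mu_k/m=\mu_ks_*$, which implies $x^+\ge\hat x(s_*)$. Next put $D_j=\mu_kC_{jj}+m$. Since $\|x\|^2\ge m$,

$$y_j^+\le\bigl(1-\eta D_j(1-r^{-1/2})\bigr)\sqrt r\,\hat y_j(m/\mu_k)\le\frac{\mu_{k+1}}{\mu_k}\sqrt r\,\hat y_j(m/\mu_k)\le\sqrt r\,\hat y_j(m/\mu_{k+1}).$$

This completes the induction and shows that $y=O(\mu_k)$. The error $e_k=\|x-\hat x(0)\|$ then obeys $e_{k+1}\le(1-\eta\mu_k\lambda_{\min}(A))e_k+O(\mu_k^2)$. Since $\mu_k\to0$ and $\sum_k\mu_k=\infty$, we get $e_k\to0$. ∎

So far, gradients were taken in coordinates that are orthonormal for the edge weight. Exact block updates do not depend on coordinates, and for them the rule holds more generally.

Let the candidate edges form one directed cycle of length $d\ge2$, with parameters $x_1,\dots,x_d$. Let $f=\sum_jF_j(x_j)$, where each $F_j$ is differentiable and strictly convex and has a nonzero minimizer. Logistic and Poisson regression losses with a unique nonzero minimizer are examples. Define

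$$\hat x_j(s)=\arg\min_x\left\{F_j(x)+\tfrac s2\|x\|^2\right\},\qquad p_j(s)=s\|\hat x_j(s)\|^2,\qquad P_j=\max_sp_j(s).$$

Let $h=\frac12\psi(z)$ with $z=\prod_j\|x_j\|^2$. Here $\psi$ is convex and $C^1$ on $[0,z_{\max})$, has $\psi'(0)>0$, and tends to infinity at $z_{\max}\le\infty$. The polynomial, exponential and log-determinant functions (Yu et al., 2019; Zheng et al., 2018; Bello et al., 2022) all have this form.

**Theorem 6.** *Suppose that edge $\ell$ has the strictly lowest peak. Put $P'=\min_{j\ne\ell}P_j$ and fix $R\in(1,P'/P_\ell)$. Start at the unconstrained minimizer, and assume that it satisfies $z<z_{\max}$ and $z\psi'(z)<\mu_0P'$. At stage $k$, minimize $g_{\mu_k}$ once over each of $x_1,\dots,x_d$ in turn. If $\mu_k\downarrow0$ and $\mu_k/\mu_{k+1}\le R$, then $x_\ell\to0$ and $x_j\to\hat x_j(0)$ for all $j\ne\ell$.*

*Proof.* By convexity, $\|\hat x_j(s)\|$ is positive, continuous, nonincreasing and at most $\|\nabla F_j(0)\|/s$. Put $T=z\psi'(z)/\mu$. An update of block $j$ produces $x_j=\hat x_j(s_j)$, where, at the new point,

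$$s_j=\frac{\psi'(z)}{\mu}\prod_{i\ne j}\|x_i\|^2,\qquad T=p_j(s_j). \tag{5}$$

Set $L_j=P'$ for $j<\ell$ and $L_j=P'/R$ for $j>\ell$. Let $\bar s_j$ be the first solution of $p_j(s)=L_j$.

We claim that an update of $j\ne\ell$ preserves the two inequalities $s_j<\bar s_j$ and $T<L_j$. Suppose the new $s_j$ were at least $\bar s_j$. Then $\|x_j\|$ and $z$ would not increase, and (5) would give

$$L_j=\bar s_j\|\hat x_j(\bar s_j)\|^2\le s_j^{\rm new}\|x_j^{\rm old}\|^2\le T^{\rm old}<L_j .$$

This is a contradiction. So $s_j<\bar s_j$, and then $T=p_j(s_j)<L_j$.

Initially every $s_j=0$ and $T<P'$. In each sweep the update of $\ell$ leaves $T\le P_\ell<P'/R$. So the sweep ends with $T<P'/R$, and the next one starts with $T<P'$.

Thus $\|x_j\|\ge\|\hat x_j(\bar s_j)\|$ at all times for $j\neq\ell$. By (5), $s_\ell$ is at least a constant times $1/\mu_k$, so $x_\ell=O(\mu_k)$. Using (5) again, $s_j=O(\mu_k)$ for $j\ne\ell$. ∎

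## Appendix A: Technical Proofs

### A.1 Continuity of the peak

For a finite measure $\nu$ on $(0,\infty)$, put

$$\Phi_\nu(s)=\int\frac{\alpha}{\alpha+s}\,d\nu(\alpha),\qquad p_\nu(s)=-s\Phi_\nu'(s)=\int J(s/\alpha)\,d\nu(\alpha).$$

For $\nu=\sum_i\nu_i\delta_{\alpha_i}$ we recover the profile $p$, and $\Phi_\nu$ becomes

$$\Phi(s)=\max_x\{2b^\top x-x^\top Ax-s\|x\|^2\},\qquad\Phi(0)=G_\to. \tag{6}$$

We write $\Psi(t)$ for the backward analogue of $\Phi(s)$.

**Lemma 5.** *(i) For any two such measures,*

$$\|p_\nu-p_{\nu'}\|_\infty^2\le\tfrac12\bigl(\Phi_\nu(0)+\Phi_{\nu'}(0)\bigr)\|\Phi_\nu-\Phi_{\nu'}\|_\infty .$$

*(ii) Suppose a sequence of functions $\Phi_\nu$ converges pointwise on $[0,\infty)$ to a continuous function $F$ with $F(\infty)=0$. Then the profiles converge uniformly to $-sF'(s)$.*

*Proof.* We have $|zJ'(z)|\le J(z)\le1/4$. So the second derivative of $u\mapsto\Phi_\nu(e^u)$ is bounded by $\Phi_\nu(0)/4$. Part (i) is Landau's inequality $\|D'\|_\infty^2\le2\|D\|_\infty\|D''\|_\infty$ on $\mathbb R$, applied to the difference of two such functions.

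In (ii), monotonicity makes the convergence uniform. By (i), the derivatives in $\log s$ are uniformly Cauchy, so they converge to the derivative of the limit. ∎

### A.2 Proof of Theorem 1(ii)

Take scalars $A=L$, $b=2\sqrt{rL}$, $C=1$ and $c=2$, with $L$ large. Then $P_\to=r$, $s_*=L$ and $P_\leftarrow=1$. Let $\rho=\sqrt{R(r)}$.

First decrease $\mu$ to $\rho/L$ using ratios below $R(r)$. By the proof of part (i), the resulting stationary point has $s=y^2L/\rho\le L/\rho$, so $0<y\le1$. If $y<1$, then

$$p(s)=\frac{y^2(\rho+1)^2}{(\rho+y^2)^2}\le\frac{4y^2}{(1+y^2)^2}=1-\frac{(1-y)^2(1+y)^2}{(1+y^2)^2}<y(2-y)=q(t).$$

This contradicts Lemma 1. Hence $y=1$, and $\xi:=\sqrt L\,x$ equals $2\sqrt r/(1+1/\rho)$.

From now on divide $\mu$ by $R$ at each stage. Put $\omega=1/(\mu L)$, whose first new value is $\omega_1=R/\rho>\rho$. After rescaling time by $\mu L$, the flow is

$$\xi'=2\sqrt r-(1+\omega y^2)\xi,\qquad y'=(2-y-\omega\xi^2y)/L.$$

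In particular,

$$\tfrac12(y^2-\xi^2/L)'=\bigl[y(2-y)-\xi(2\sqrt r-\xi)\bigr]/L .$$

Choose $\bar\xi$ strictly between $2\sqrt r/(1+\omega_1)$ and $2\sqrt r/(1+\rho)$. On $[0,\bar\xi]$ the function $\xi(2\sqrt r-\xi)$ is increasing and below $1$. So we can choose $\bar y\in(0,1)$ with

$$(1+\omega_1\bar y^2)\bar\xi>2\sqrt r,\qquad \bar y(2-\bar y)>\bar\xi(2\sqrt r-\bar\xi).$$

Take $L$ so large that $\bar y^2+\bar\xi^2/L\le1$. Then, for every $\omega\ge\omega_1$, the vector field points strictly inward on the boundary of

$$\mathcal D=\{0\le\xi\le\bar\xi,\ \ y\ge(\bar y^2+\xi^2/L)^{1/2}\}.$$

As $L\to\infty$, the trajectory for $\omega_1$ converges on bounded time intervals to one with $y\equiv1$. Along this limit, $\xi\to2\sqrt r/(1+\omega_1)<\bar\xi$. So for large $L$ the trajectory enters $\mathcal D$, and all later iterates have $y\ge\bar y$. Lemma 1 now gives $x=O(\mu_k)$ and $t_k\to0$. Thus $\Theta_k\to\Theta_\leftarrow$. ∎

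### A.3 Proof of Theorem 3(i)

**The limit $n\to\infty$.** This step is used for both parts of the theorem. The Poincaré inequality $\operatorname{Var}u\le C_P\,\mathbb Eu'^2$ holds for $X_1$ with $C_P=1$. It holds for $X_2$ with $C_P=\exp(4\|\phi\|_\infty^2)$ (Bardet et al., 2018).

For either predictor, let $H$ be the space of centered, locally absolutely continuous $u$ with $u,u'\in L^2$. Centered polynomials are dense in $H$. Indeed, Gaussian tails allow $u'$ to be approximated in $L^2$ by polynomials, which we then integrate, using the Poincaré inequality.

Let $m$ be the centered regression function. Let $\mathcal L\succeq1/C_P$ be the self-adjoint operator of the closed form $\mathbb Eu'^2$ on $H$. As $n\to\infty$, (6) increases to

$$\sup_{u\in H}\{2\mathbb E[mu]-\mathbb Eu^2-s\,\mathbb Eu'^2\}=\langle m,(I+s\mathcal L)^{-1}m\rangle . \tag{7}$$

This equals $\Phi_\nu(s)$, where $\nu$ is the spectral measure of $m$ for $\mathcal L^{-1}$. By Lemma 5, the gains and peaks converge. So in this subsection and the next, $\Phi$ and $\Psi$ denote the limits (7).

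**The forward peak tends to zero.** For every integrable $w$, as $K\to\infty$,

$$\mathbb E[w\phi]\to0,\qquad\mathbb E[w\phi^2]\to\tfrac{M^2}2\,\mathbb E[w\,\mathbf 1\{X_1>0\}]. \tag{8}$$

On the negative half-line this holds because $\phi\to0$. On the positive half-line it follows by integration by parts for smooth compactly supported $w$, and then by density. In particular, $G_\to=\Phi(0)\to M^2/4$.

We claim that for each $z>0$,

$$\Phi(e^{-2Kz})\to\Lambda(z):=\tfrac{M^2}2\,\mathbb P(0<X_1<z). \tag{9}$$

Put $s=e^{-2Kz}$ and fix a small $\epsilon>0$. The cutoffs below are smooth, with values in $[0,1]$.

For the lower bound, let $\chi=1$ below $z-2\epsilon$ and $\chi=0$ above $z-\epsilon$. Use the centered version of $\chi\phi$ in (7). Its derivative is $O(Ke^{K(z-\epsilon)})$, so $s\,\mathbb Eu'^2\to0$. By (8), $\liminf\Phi(s)\ge\Lambda(z-2\epsilon)$.

For the upper bound, let $\chi$ have compact support in $(z+\epsilon,\infty)$ and equal $1$ on $[z+2\epsilon,1/\epsilon]$. Since $\phi(\zeta)=-\frac MKe^{-K\zeta}\frac{d}{d\zeta}\cos(e^{K\zeta})$, integration by parts gives

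$$|\mathbb E[\chi\phi u]|\le\delta\,(\|u\|_2+\|u'\|_2)\quad\text{for all }u\in H,\qquad\delta=O(e^{-K(z+\epsilon)}).$$

Inserting this in (7) and maximizing over $\|u\|_2$ and $\|u'\|_2$,

$$\Phi(s)\le(\|(1-\chi)\phi\|_2+\delta)^2+\delta^2/s .$$

So $\limsup\Phi(s)\le\Lambda(z+2\epsilon)+\frac{M^2}2\mathbb P(X_1>1/\epsilon)$. Letting $\epsilon\to0$ proves (9).

Set $\Lambda=0$ on $(-\infty,0]$. The left side of (9) is nonnegative and monotone in $z$, the limit is continuous, and $\Phi(0)\to\Lambda(\infty)$. Hence (9) holds uniformly on $\mathbb R$. Doubling $s$ moves $z$ by $(\log2)/(2K)$, so $\sup_s[\Phi(s)-\Phi(2s)]\to0$. Finally,

$$J(s/\alpha)\le2\left(\frac\alpha{\alpha+s}-\frac\alpha{\alpha+2s}\right),$$

and therefore $P_\to\to0$.

**The backward peak stays away from zero.** Clearly $G_\leftarrow\le\operatorname{Var}X_1=1$. Test (7) with multiples of the centered version of $Y^2$, where $Y=\phi(X_1)+N$. This gives

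$$\Psi(1)\ge\frac{(\mathbb E[X_1\phi^2])^2}{\operatorname{Var}(Y^2)+4\mathbb EY^2}.$$

By (8), $\mathbb E[X_1\phi^2]\to M^2/(2\sqrt{2\pi})$, and the denominator is bounded. So $\Psi(1)\ge\delta_M$ for large $K$, where $\delta_M\in(0,1)$ depends only on $M$.

On the other hand, $\Psi(t)\le C_P/t$ with $C_P=e^{4M^2}$. Taking $T=2C_P/\delta_M$,

$$\delta_M/2\le\Psi(1)-\Psi(T)=\int_1^Tq(t)\frac{dt}t\le P_\leftarrow\log T .$$

So $P_\leftarrow$ is bounded below independently of $K$. ∎

### A.4 Proof of Theorem 3(ii)

Let $S=\mathbf 1\{X_1>\theta\}$ and $\pi_\theta=\mathbb ES$. All limits are as $\theta\to\infty$.

**Forward direction.** We have $G_\to=\gamma^2\theta^2\pi_\theta(1-\pi_\theta)$. Here $\mathcal L$ is the Ornstein–Uhlenbeck operator. By Mehler's formula,

$$\langle m,e^{-\tau\mathcal L/\theta^2}m\rangle=\gamma^2\theta^2\bigl(\mathbb P(X_1>\theta,\,X'>\theta)-\pi_\theta^2\bigr),$$

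where $X'=e^{-\tau/\theta^2}X_1+(1-e^{-2\tau/\theta^2})^{1/2}Z$ and $Z$ is an independent standard Gaussian.

Given $X_1>\theta$, the variable $\theta(X_1-\theta)$ converges in law to a standard exponential $E$. So $\theta(X'-\theta)$ converges to $E-D$, where $D\sim N(\tau,2\tau)$ is independent of $E$. Completing the square gives

$$\mathbb P(E>D)=\mathbb P(D<0)+\mathbb E[e^{-D};D>0]=\mathbb P(Z^2>\tau/2).$$

Now use $(I+s\mathcal L)^{-1}=\int_0^\infty e^{-w}e^{-sw\mathcal L}dw$ and dominated convergence:

$$\frac{\Phi(s/\theta^2)}{G_\to}\to\int_0^\infty e^{-w}\,\mathbb P(Z^2>sw/2)\,dw=1-\sqrt{\frac s{s+4}} .$$

With $v=\sqrt{s/(s+4)}$, the profile of this limit is $v(1-v^2)/2$. Its maximum is $1/(3\sqrt3)$. Rescaling $s$ does not change the peak, so Lemma 5 gives $P_\to\sim G_\to/(3\sqrt3)$.

**Backward direction.** Let $Y=\gamma\theta S+N$ and $\eta(Y)=\mathbb P(S=1\mid Y)$. Then $\eta'=\gamma\theta\,\eta(1-\eta)$, and

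$$m=\mathbb E[X_1\mid Y]=\frac{\mathbb E[X_1S]}{\pi_\theta(1-\pi_\theta)}(\eta-\pi_\theta),\qquad\mathbb E[X_1S]\sim\theta\pi_\theta .$$

Comparing $\eta$ with the predictor $\mathbf 1\{Y>(\gamma+1)\theta/2\}$ of $S$,

$$\mathbb E[\eta(1-\eta)]=\mathbb E(S-\eta)^2\le\mathbb P\bigl(N>\tfrac{\gamma+1}2\theta\bigr)+\pi_\theta\,\mathbb P\bigl(N>\tfrac{\gamma-1}2\theta\bigr)=o(\pi_\theta/\theta^2).$$

So $\operatorname{Var}\eta\sim\pi_\theta$ and $\mathbb E\eta'^2=o(\pi_\theta)$. It follows that $G_\leftarrow\sim\theta^2\pi_\theta$ and $\mathbb Em'^2=o(G_\leftarrow)$.

The spectral subspace of $\mathcal L$ for $[0,1)$ has dimension at most one, by a standard argument for mixtures (cf. Koehler et al., 2024). Otherwise it would contain a nonzero $u$ with mean zero under both Gaussian components of $Y$. The Gaussian Poincaré inequality would then give $\mathbb Eu'^2\ge\mathbb Eu^2$, which is impossible on that subspace.

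The spectral mass of $m$ on $[1,\infty)$ is at most $\mathbb Em'^2=o(G_\leftarrow)$. So all but a vanishing fraction of the mass lies on one eigenvalue, and $P_\leftarrow\sim G_\leftarrow/4$. Combining the two directions gives the stated limits. ∎

### A.5 Proof of Theorem 4

We use three facts from free probability (Voiculescu, 1986, 1991; see Collins and Śniady, 2006, for the orthogonal group). Let $D_n,E_n$ be deterministic symmetric matrices of bounded norm, with limiting spectral laws $\Pi_1,\Pi_2$. Limits are in probability.

* (F1) $\frac1n\operatorname{Tr}(D_nO^\top E_nO)-\frac1n\operatorname{Tr}D_n\cdot\frac1n\operatorname{Tr}E_n\to0$.
* (F2) The spectral law of $D_n+O^\top E_nO$ converges to the free convolution $\Pi_3=\Pi_1\boxplus\Pi_2$.
* (F3) Let $S_i(u)=\int(\lambda+u)^{-1}d\Pi_i(\lambda)$, with inverse function $u_i$. Then $u_3(g)=u_1(g)+u_2(g)-1/g$ for small $g>0$.

Write $\Sigma=\Sigma_n$. Before rescaling the nodes,

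$$\Phi(s)=\operatorname{Tr}\bigl[B^\top B\,\Sigma^2(\Sigma+sI)^{-1}\bigr],\qquad\Psi(t)=\operatorname{Tr}\bigl[\Sigma B^\top(B\Sigma B^\top+\Omega+tI)^{-1}B\Sigma\bigr].$$

Multiplying $X_1,X_2$ by scalars $a_1,a_2$ replaces $\Phi(s)$ by $a_2^2\Phi(s/a_1^2)$, and symmetrically for $\Psi$. So after rescaling, $P_\to/n$ and $P_\leftarrow/n$ are the peaks associated with $\Phi/\operatorname{Tr}\operatorname{Cov}X_2$ and $\Psi/\operatorname{Tr}\Sigma$.

**The noiseless case.** Let $\Omega=0$ and $F(s)=\int\sigma^2(\sigma+s)^{-1}d\Pi_\Sigma(\sigma)$. By (F1),

$$\Phi(s)/\operatorname{Tr}\operatorname{Cov}X_2\to F(s)/F(0). \tag{10}$$

For the backward direction, fix $t>0$. The Woodbury identity gives

$$\Psi(t)=\operatorname{Tr}\Sigma-\operatorname{Tr}(\Sigma^{-1}+B^\top B/t)^{-1}.$$

Apply (F2) with $D_n=\Sigma^{-1}$ and $E_n=B_n^\top B_n/t$. Then $\Psi(t)/n\to F(0)-g$, where $g=S_3(0)$.

Both summands are bounded below by positive multiples of the identity, so $g<\min\{S_1(0),S_2(0)\}$. The three inverses $u_i$ are therefore analytic on an open interval containing $(0,g]$, and (F3) extends to that interval. The numbers $u_1=u_1(g)$ and $u_2=u_2(g)$ are positive and satisfy

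$$g=\int\frac{d\Pi_\Sigma(\sigma)}{1/\sigma+u_1}=\int\frac{d\Pi_B(\lambda)}{\lambda/t+u_2}=\frac1{u_1+u_2}.$$

Put $s=1/u_1$ and $w=tu_2$. The first equality says that $F(0)-g=F(s)$. Since $u_1g=1-u_2g$ and $t=sw\,u_1/u_2$, we also obtain

$$\int\frac{\sigma\,d\Pi_\Sigma}{\sigma+s}=\int\frac{\lambda\,d\Pi_B}{\lambda+w},\qquad t=s\,\ell(w),\qquad \ell(w):=\left(\int\frac{d\Pi_B}{\lambda+w}\right)^{-1}-w. \tag{11}$$

The first equation in (11) makes $w$ an increasing diffeomorphism of $s\in(0,\infty)$. The function $\ell$ takes values in $[c_0,c_1]$. Because $\Pi_B$ is not a point mass,

$$\ell'(w)=\frac{\int(\lambda+w)^{-2}d\Pi_B}{\left(\int(\lambda+w)^{-1}d\Pi_B\right)^2}-1>0 .$$

So (11) defines a diffeomorphism $s=s(t)$ of $(0,\infty)$, and

$$\Psi(t)/\operatorname{Tr}\Sigma\to F(s(t))/F(0),\qquad0<\frac{d\log s}{d\log t}<1. \tag{12}$$

Compare (10) and (12). The limiting backward profile at $t$ is the limiting forward profile at $s(t)$, multiplied by $d\log s/d\log t<1$. It vanishes at $0$ and $\infty$, so its maximum is attained and is strictly smaller than the forward maximum. By Lemma 5, $P_\to/n$ and $P_\leftarrow/n$ converge in probability to these two maxima.

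**Small noise.** Suppose $\|\Omega\|_{\rm op}\le\delta c_0^2$, so that $\Omega\preceq\delta B\Sigma B^\top$. The noise leaves $\Phi$ unchanged and multiplies $\operatorname{Tr}\operatorname{Cov}X_2$ by at most $1+\delta$. It multiplies each $\Psi(t)$ by a factor in $[(1+\delta)^{-1},1]$. Since $\Psi\le\operatorname{Tr}\Sigma$, Lemma 5(i) shows that $P_\leftarrow/n$ changes by at most $\sqrt\delta$. These bounds are uniform in $n$ and $\Omega$, so taking $\delta$ small proves (i).

**The global optimum.** After rescaling, the better DAG is the one that leaves the smaller fraction of its response variance unexplained. If $\Omega=0$, both fractions are zero.

Now let $\Omega=\varepsilon(BB^\top)^2$, and put $\beta_j=\int\lambda^jd\Pi_B$. By (F1), the forward fraction tends to

$$\frac{\varepsilon\beta_2}{\beta_1F(0)+\varepsilon\beta_2}.$$

Using the predictor $B^{-1}X_2$, the backward fraction is at most

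$$\frac{\operatorname{Tr}(B^{-1}\Omega B^{-\top})}{\operatorname{Tr}\Sigma}\to\frac{\varepsilon\beta_1}{F(0)}.$$

Since $\beta_2>\beta_1^2$, the second limit is strictly smaller than the first for small $\varepsilon$. This proves (ii). ∎
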